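# The Cost of Constructing Optimal Preconditioners for Sine and Modified Sine Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An orthogonal matrix $U$ assigns to each symmetric $n$-by-$n$ matrix $A$ an optimal preconditioner, the matrix diagonalized by $U$ that is nearest to $A$ in the Frobenius norm. Chan, Ng and Wong constructed it in $O(n^2)$ operations when $U$ is the sine transform. We determine how far this result extends, in exact arithmetic and with unlimited preprocessing of $U$. For the sine transform, the least number of operations that yields the eigenvalues of the preconditioner is $\frac34n^2+O(n\log n)$. If the sine transform is modified by $n^\gamma$ Householder reflections, the cost is at most $n^{2+o(1)}$ for every choice of the reflections if and only if $\gamma$ is at most the dual exponent of matrix multiplication. The same bound holds for all orthogonal transforms if and only if the exponent of matrix multiplication is 2. We also show, with no hypothesis on these exponents, that for almost every orthogonal transform a scheme that obtains the eigenvalues by two sparse linear stages needs $\Omega(n^{5/2})$ nonzero coefficients.

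**Key Words.** Optimal preconditioner, discrete sine transform, Householder reflection, arithmetic complexity, matrix multiplication.

**AMS Subject Classifications.** 65F08, 65Y20, 68Q17.

## 1 Introduction

This paper concerns the work needed to set up a preconditioner for a symmetric positive definite system $A\mathbf x=\mathbf b$ of order $n$. A common approach is to fix an orthogonal matrix $U=[\mathbf u_1,\dots,\mathbf u_n]$ and to take the preconditioner from the algebra

$$\mathbf B_U=\{U\Lambda U^t\mid \Lambda\text{ is real and diagonal}\}.$$

The *optimal preconditioner* $s_U(A)$ is the member of $\mathbf B_U$ nearest to $A$ in the Frobenius norm. Its eigenvalues form the vector

$$d_U(A)=(\mathbf u_1^tA\mathbf u_1,\dots,\mathbf u_n^tA\mathbf u_n)^t. \tag{1}$$

The notion is due to T. Chan [8], who used the Fourier matrix.

Let $S_n=\sqrt{2/(n+1)}\,[\sin(\pi ij/(n+1))]_{i,j=1}^n$ be the sine transform matrix. Evaluating (1) for $U=S_n$ by fast transforms takes $O(n^2\log n)$ operations. Chan, Ng and Wong [7] reduced this to $O(n^2)$ for every symmetric $A$. They compress $A$ to $n$ sparse sums, using a basis found by Boman and Koltracht [4], and recover the preconditioner from these sums.

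Optimal preconditioners have also been developed for the Hartley transform [3], for the other sine and cosine transforms [13], and for more general matrix spaces [11]. Cipolla, Di Fiore and Zellini [9] use products of Householder reflections to adapt the algebra to prescribed vectors. The negative results that we know of, such as those of Serra Capizzano and Tyrtyshnikov [18] and of Fasino, Furchì, Loi and Serra-Capizzano [12], limit the quality of a preconditioner. They do not bound the cost of finding it.

Our aim is to determine how far one can move from $S_n$ before that cost ceases to be essentially quadratic. We consider

$$U=H_1H_2\cdots H_kS_n,\qquad H_i=I-2\,\frac{\mathbf y_i\mathbf y_i^t}{\mathbf y_i^t\mathbf y_i}. \tag{2}$$

With $k$ reflections, any $k$ orthonormal vectors can be made eigenvectors of the preconditioner. Since $U$ is chosen once and used for many matrices $A$, all work that depends only on $U$ is free. Let $L(U)$ be the least number of arithmetic operations then needed to compute (1) exactly.

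Let $\omega(\gamma)$ be the exponent for multiplying an $n$-by-$n^\gamma$ matrix by an $n^\gamma$-by-$n$ matrix. Put $\omega=\omega(1)$, and let $\alpha$ be the largest $\gamma\le1$ with $\omega(\gamma)=2$. The number $\alpha$ is the *dual exponent*. Recent work gives $\omega\le9/4$ [16] and $\alpha\ge1/2$ [20]. We will prove that if $k=n^{\gamma+o(1)}$ and $k\le n/2$, then

$$n^{1+\omega(\gamma)/2-o(1)}\le L(U)\le n^{\omega(\gamma)+o(1)}.$$

The upper bound holds for all transforms (2), and the lower bound for almost all of them. Hence the threshold for essentially quadratic cost is exactly $\gamma=\alpha$. Whether $\alpha<1$ is the open question whether $\omega>2$.

The difficulty lies in the free preprocessing. If $U$ were part of the input, the theorem of Baur and Strassen [1] would turn an algorithm for (1) into one for the product $AU$. For fixed $U$ there are only $n$ outputs, and the algorithm may store any number of constants, including products of submatrices of $U$. Counting parameters [6, Ch. 5] cannot give more than $n^2$.

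Our proof differentiates the stored constants with respect to the entries of $U$. The closest argument we know is in [10, Appendix B], where one differentiation finds a matrix product inside a circuit for a Kronecker power. For (1), one differentiation gives only a trilinear form of rank $O(n^2)$, so we differentiate twice. The second derivatives of the constants are uncontrolled, and we remove them by imposing linear constraints on several copies of the problem. We then remove the constraints by a fixed point argument of the kind used by Landsberg and Michałek [14].

The paper is arranged as follows. In §2, we fix the model and find the exact leading term of $L(S_n)$. In §3, we prove the threshold theorem. In §4, we give an unconditional bound for schemes based on sparse sums, and extend the results of §3 to two classes of other preconditioners. Concluding remarks are in §5.

## 2 The Cost for the Discrete Sine Transform

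A *program* takes as inputs the $N=n(n+1)/2$ entries $a_{ij}$, $i\le j$. It is a finite tree of operations $+,-,\times,\div$ and sign tests, and it may use arbitrary real constants. Its cost is the largest number of arithmetic operations on a path.

**Definition 1** *$L(U)$ is the least cost of a program that returns $d_U(A)$ for every positive definite $A$. The program and its constants may depend on $U$ in any way. The $n$-by-$N$ matrix of the linear map $d_U$ is denoted by $D_U$.*

The entry of $D_U$ in row $l$ and column $(i,j)$ is $(2-\delta_{ij})u_{il}u_{jl}$. Asking for the coordinates of $s_U(A)$ in another basis of $\mathbf B_U$ changes the cost by at most $2n^2$. Thus superquadratic bounds on $L(U)$ do not depend on the basis.

We begin with the standard reduction to linear computations. Submatrices are understood up to the order of rows and columns.

**Lemma 1** *There is a strictly lower triangular matrix $Z$ of order at most $N+L(U)$ with the following properties. Its first $N$ rows are zero, its other rows have at most two nonzero entries each, and $D_U$ is a submatrix of the first $N$ columns of $(I-Z)^{-1}$.*

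**Proof:** The paths of an optimal program divide the positive definite cone into finitely many semialgebraic sets. One of them has an interior point $A_0$. List the inputs and then the results along the corresponding path as $g_1,g_2,\dots$. By the chain rule, the differential at $A_0$ of each result is a linear combination of at most two earlier differentials. Place the coefficients in $Z$. The first $N$ columns of $(I-Z)^{-1}$ then express all the differentials in terms of the inputs. The outputs agree with the linear map $d_U$ near $A_0$, so their rows form $D_U$. □

For the sine transform we need the following description of the algebra.

**Lemma 2 (see Chan, Ng and Wong [7, Lemma 2])** *There is a linear bijection $\mathbf z\mapsto B$ from $\mathbf R^n$ onto $\mathbf B_{S_n}$ such that*

$$b_{ij}=b_{n+1-j,\,n+1-i}=z_{j-i+1}-z_{i+j+1}\qquad(i\le j,\ i+j\le n+1),$$

*where $z_{n+1}=z_{n+2}=0$.*

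**Theorem 1** *Let $\nu=\lfloor(n+1)^2/4\rfloor$. Then*

$$N+\nu-2n\le L(S_n)\le N+\nu+O(n\log n).$$

*In particular, $L(S_n)=\frac34n^2+O(n\log n)$.*

**Proof:** There are exactly $\nu$ pairs with $i\le j$ and $i+j\le n+1$. With $\theta_l=\pi l/(n+1)$, we have

$$[d_{S_n}(A)]_l=\frac1{n+1}\sum_{i\le j}(2-\delta_{ij})\,a_{ij}\,[\cos(j-i)\theta_l-\cos(i+j)\theta_l].$$

The entries $a_{ij}$ and $a_{n+1-j,n+1-i}$ have equal coefficients, and merging them takes $N-\nu$ additions. After $O(n)$ scalings, each of the $\nu$ merged values is added to one cosine coefficient and subtracted from another. A cosine transform finishes the computation. This proves the upper bound.

The lower bound uses the count that underlies the transposition principle [6, Ch. 13]. Column $(i,j)$ of $D_{S_n}$ represents, up to a nonzero factor, the functional $\Lambda\mapsto(S_n\Lambda S_n)_{ij}$. By Lemma 2, no column is zero. Moreover, the $\nu$ functionals listed there involve different sets of variables. Indeed, for $i+j<n$ the two indices determine $(i,j)$, and for $i+j\in\{n,n+1\}$ the index $j-i+1$ determines $(i,j)$ by parity. Hence $\nu$ of the columns are pairwise nonproportional.

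Form the directed graph with an edge $v\to u$ of weight $Z_{uv}$ for each nonzero entry of $Z$ in Lemma 1. Delete the vertices that lie on no path from an input to an output. All $N$ inputs remain. If $N+\ell$ vertices remain, then $\ell\le L(S_n)$, and there are at most $2\ell$ edges.

For each vertex $v$, let $\mathbf f_v\in\mathbf R^n$ contain the weighted sums over paths from $v$ to the $n$ outputs. At the inputs, these vectors are the columns of $D_{S_n}$. If $v$ is not an output and has only one outgoing edge $v\to u$, then $\mathbf f_v$ is a multiple of $\mathbf f_u$. So every column is a multiple of some $\mathbf f_u$, where $u$ is an output or has at least two outgoing edges. There must be at least $\nu$ such vertices.

Every vertex other than an output has an outgoing edge, and at least $\nu-n$ of them have two. Therefore

$$2\ell\ge(N+\ell-n)+(\nu-n),$$

which gives the lower bound. □

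Direct evaluation of the sums in [7, (6)], using the symmetry of $A$, takes $n^2+O(n)$ operations. Thus one quarter of the leading term can be saved, and no more. For the optimal circulant preconditioner, each $a_{ij}$ with $i\le j$ enters a single sum, and $\frac12n^2+O(n\log n)$ operations suffice.

## 3 Sine Transforms Modified by Reflections

In this section, we relate $L(U)$ to matrix multiplication. The letter $c$ denotes positive absolute constants.

The *rank* of a complex trilinear form is the least number of products of three linear forms, one in each argument, whose sum is the form. Its *border rank* is at most $\rho$ if it lies in the Zariski closure of the forms of rank at most $\rho$. Border rank is subadditive, and it does not increase under linear substitutions in the three arguments. Define

$$\tau_{q,h,b}(X,Y,C)=\sum_{r=1}^q\operatorname{tr}(C_r^tX_rY_r^t),$$

where the $X_r$ and $Y_r$ are $h$-by-$b$ and the $C_r$ are $h$-by-$h$. This form describes $q$ independent matrix products. We write $\underline R(h,b)$ for the border rank of $\tau_{1,h,b}$.

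**Lemma 3 (Bini [2], Lotti and Romani [15], Schönhage [17]; see also [6, Ch. 15])**

*(i) The function $\omega(\gamma)$ is continuous and nondecreasing on $[0,1]$, with $\omega(0)=2$. It is the same over the real and the complex numbers.*

*(ii) If $k=n^{\gamma+o(1)}$, then $\underline R(n,k)=n^{\omega(\gamma)+o(1)}$. A matrix product with dimensions $n,k,n$, in any order, can be computed in $n^{\omega(\gamma)+o(1)}$ operations.*

*(iii) If $\tau_{q,h,b}$ has border rank at most $\rho$, where $\rho>q$, then $q\,(h^2b)^{\omega/3}\le\rho$.*

From now on, let

$$n\ge8,\qquad 1\le k\le n/2,\qquad p=\lfloor n/8\rfloor,\qquad h=2p.$$

Then $2h\le n/2$, $n\le16p$ and $k\le4h$.

**Definition 2** *An orthogonal matrix $U$ is $k$-generic if the entries of its leading $2h$-by-$k$ block are algebraically independent over $\mathbf Q$. The upper and lower $h$-by-$k$ halves of this block are denoted by $V$ and $W$.*

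**Lemma 4** *The matrix (2) is $k$-generic for Lebesgue almost all $(\mathbf y_1,\dots,\mathbf y_k)$. Almost every orthogonal matrix, for Haar measure, is $\lfloor n/2\rfloor$-generic.*

**Proof:** Let $M$ be any $2h$-by-$k$ matrix with $\|M\|_2<1$. Stacking $M$, $(I-M^tM)^{1/2}$ and zero rows gives orthonormal vectors $\mathbf f_1,\dots,\mathbf f_k\in\mathbf R^n$.

The first $k$ columns of $S_n$ can be carried to these vectors by $k$ reflections. At step $j$, reflect along the difference between the current $j$th column and $\mathbf f_j$. If the difference is zero, reflect along any nonzero vector orthogonal to $\mathbf f_1,\dots,\mathbf f_j$. In both cases the earlier columns stay fixed. Thus every such $M$ is the leading block of a matrix (2).

It follows that a nonzero polynomial in the entries of the block is a nonzero rational function of the $\mathbf y_i$. It therefore vanishes only on a null set. There are countably many polynomials over $\mathbf Q$, and the first claim follows.

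Such a polynomial is also real analytic on the orthogonal group. It vanishes identically on neither component, because changing the sign of the last column preserves the block. This gives the second claim. □

For $h$-by-$k$ matrices $X$ and $Y$, let $K(X,Y)$ be the $h^2$-by-$k$ matrix with entries

$$K(X,Y)_{(i,j),l}=2x_{il}y_{jl}.$$

Selecting the inputs $a_{i,h+j}$ and the first $k$ outputs shows that $K(V,W)$ is a submatrix of $D_U^t$.

We next explain how the constants of a program are differentiated. Let $U$ be $k$-generic, and let $\mathbf F\subset\mathbf R$ be a finitely generated field containing the entries of $V$ and $W$. Extend these entries to a transcendence basis of $\mathbf F$ over $\mathbf Q$. In characteristic zero, derivations extend to algebraic extensions. Hence the partial derivatives with respect to $v_{il}$ and $w_{jm}$ extend to derivations $\partial_{il}$ and $\partial'_{jm}$ of $\mathbf F$.

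For a matrix $M$ over $\mathbf F$ and real $h$-by-$k$ matrices $X$ and $Y$, define entrywise

$$M_X=\sum x_{il}\,\partial_{il}M,\qquad M_Y=\sum y_{jm}\,\partial'_{jm}M,\qquad M_{XY}=\sum x_{il}y_{jm}\,\partial_{il}\partial'_{jm}M.$$

These matrices are linear in $X$, linear in $Y$, and bilinear, respectively. *All three are zero in every position where $M$ is zero.* By the Leibniz rule,

$$[K(V,W)]_{XY}=K(X,Y), \tag{3}$$

$$(PQ)_{XY}=P_{XY}Q+P_XQ_Y+P_YQ_X+PQ_{XY}. \tag{4}$$

No regularity in the dependence of the program on $U$ is assumed here.

**Lemma 5** *Let $U$ be $k$-generic. Suppose that $K(V,W)$ is a submatrix of $(I-Z)^{-1}$, where $Z$ is real, strictly triangular and has $\sigma$ nonzero entries. Let $q,b$ be positive integers with $qb\le k$. Then there is a subspace $\mathcal N$ of codimension at most $\sigma$ in the space of tuples $C=(C_1,\dots,C_q)$ such that $\tau_{q,h,b}$, restricted to $C\in\mathcal N$, has rank at most $2q\sigma$.*

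**Proof:** Put $J=(I-Z)^{-1}$, and write $K(V,W)=EJF$, where $E$ and $F$ select rows and columns. Let $\mathbf F$ contain the entries of $Z$. Every derivation $\partial$ satisfies $\partial J=J(\partial Z)J$. Hence (3) gives

$$K(X,Y)=EJ\,(Z_{XY}+Z_XJZ_Y+Z_YJZ_X)\,JF. \tag{5}$$

Choose $q$ disjoint sets of $b$ column indices, with indicator vectors $\mathbf g_1,\dots,\mathbf g_q\in\mathbf R^k$. Let $X_r$ and $Y_r$ consist of the columns of $X$ and $Y$ in the $r$th set, and set all unused columns to zero. If $\mathbf c_r$ lists the entries of $C_r$, then

$$2\,\tau_{q,h,b}(X,Y,C)=\sum_{r=1}^q\mathbf c_r^tK(X,Y)\mathbf g_r. \tag{6}$$

Define $\mathcal N$ by the $\sigma$ linear equations

$$\sum_{r=1}^q(\mathbf c_r^tEJ)_u\,(JF\mathbf g_r)_v=0\qquad\text{for all }(u,v)\text{ with }Z_{uv}\ne0.$$

Insert (5) into (6). For $C\in\mathcal N$, the term containing $Z_{XY}$ vanishes, because $Z_{XY}$ is zero wherever $Z$ is. The next term is

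$$\sum_{r=1}^q\ \sum_{Z_{uv}\ne0}(\mathbf c_r^tEJ)_u\cdot(Z_X)_{uv}\cdot(JZ_YJF\mathbf g_r)_v.$$

The three factors are linear in $C$, $X$ and $Y$, respectively. So this term has rank at most $q\sigma$. The last term has the same form with $X$ and $Y$ exchanged. By trilinearity, the decomposition remains valid after complexification. □

The subspace $\mathcal N$ depends on the unknown program. The following lemma shows that only its codimension matters.

**Lemma 6** *Let $q$ be even, and let $\mathcal N$ have codimension at most $qp^2/2$. If $\tau_{q,2p,b}$, restricted to $C\in\mathcal N$, has border rank at most $\rho$, then so does $\tau_{q/2,p,b}$.*

**Proof:** In the complex Grassmannian of subspaces of dimension $\dim\mathcal N$, let $\mathcal G$ be the set of subspaces on which the restricted form has border rank at most $\rho$. This set is nonempty. It is Zariski closed, because on each standard chart a subspace has a basis that depends polynomially on the coordinates. Hence $\mathcal G$ is projective.

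Let tuples of invertible upper triangular matrices $P_r,Q_r$ act by $C_r\mapsto P_rC_rQ_r^t$. The identity

$$\operatorname{tr}\big((P_rC_rQ_r^t)^tX_rY_r^t\big)=\operatorname{tr}\big(C_r^t(P_r^tX_r)(Q_r^tY_r)^t\big)$$

shows that the action preserves $\mathcal G$. By Borel's theorem [5, Theorem 10.4], a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point. Let $\mathcal N_0\in\mathcal G$ be fixed.

Write $E^{(r)}_{ij}$ for the matrix units of the $r$th block. The diagonal subgroup acts on them by distinct characters, so $\mathcal N_0$ is spanned by matrix units. Applying elementary upper triangular matrices, we find that

$$E^{(r)}_{ij}\in\mathcal N_0\quad\Longrightarrow\quad E^{(r)}_{i'j'}\in\mathcal N_0\ \text{ for all }i'\le i,\ j'\le j.$$

If $E^{(r)}_{pp}\notin\mathcal N_0$, then all $(p+1)^2$ units of that block with $i,j\ge p$ are missing. By the bound on the codimension, this happens for at most $q/2$ blocks. In every other block, $\mathcal N_0$ contains all matrices supported in the leading $p$-by-$p$ corner. Restricting to $q/2$ of these corners gives $\tau_{q/2,p,b}$. □

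We can now give the lower bound for each fixed order.

**Theorem 2** *If $U$ is $k$-generic, then*

$$L(U)\ge c\,n\sqrt{\underline R(n,k)}. \tag{7}$$

*If moreover $k=\lfloor n/2\rfloor$, then*

$$L(U)\ge c\,n^{5\omega/(\omega+3)}. \tag{8}$$

**Proof:** Transposing Lemma 1, we see that $K(V,W)$ is a submatrix of $(I-Z)^{-1}$, where $Z$ is strictly triangular with $\sigma\le2L(U)$ nonzero entries. A zero row of $Z$ gives a unit row of $(I-Z)^{-1}$. The $h^2$ rows of $K(V,W)$ have transcendental entries, so $\sigma\ge h^2=4p^2$. Put

$$q=2\lceil\sigma/p^2\rceil,\qquad\text{so that}\qquad 2\sigma/p^2\le q\le3\sigma/p^2.$$

If $q>k$, then $\sigma>p^2k/3\ge cn^2k$. Both claims follow, because $\underline R(n,k)\le n^2k$ and $5\omega/(\omega+3)\le5/2$.

Suppose that $q\le k$, and let $b=\lfloor k/q\rfloor\ge k/(2q)$. By Lemmas 5 and 6,

$$\tau_{q/2,p,b}\ \text{ has border rank at most }\ 2q\sigma. \tag{9}$$

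Setting all the $C_r$ equal turns this form into $\tau_{1,p,qb/2}$. Since $qb/2\ge k/4$, we obtain

$$\underline R(p,\lceil k/4\rceil)\le2q\sigma\le6\sigma^2/p^2.$$

Partitioning into blocks gives $\underline R(n,k)\le16^2\cdot4\cdot\underline R(p,\lceil k/4\rceil)$, and (7) follows.

For (8), apply Lemma 3(iii) to (9) to get $(p^2b)^{\omega/3}\le4\sigma$. Here $p^2b\ge kp^4/(6\sigma)\ge cn^5/\sigma$. Hence $\sigma^{1+\omega/3}\ge cn^{5\omega/3}$, which is (8). □

Together with a simple algorithm, this yields our main theorem.

**Theorem 3** *Let $0\le\gamma\le1$, and let $k_n=n^{\gamma+o(1)}$ with $1\le k_n\le n/2$. Let $U_n$ be of the form (2) with $k_n$ reflections.*

*(i) For every choice of the reflections, $L(U_n)\le n^{\omega(\gamma)+o(1)}$.*

*(ii) For almost every choice of the reflections, $L(U_n)\ge n^{1+\omega(\gamma)/2-o(1)}$.*

*The $o(1)$ terms do not depend on the choice. Consequently, $L(U_n)\le n^{2+o(1)}$ holds for all choices if and only if $\gamma\le\alpha$. If $\gamma>\alpha$, there is a $\delta>0$ such that $L(U_n)\ge n^{2+\delta}$ for all large $n$ and almost all choices.*

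**Proof:** The matrix $H=H_1\cdots H_{k_n}$ differs from $I$ by a matrix of rank at most $k_n$. Precompute $n$-by-$k_n$ matrices $P$ and $Q$ with $H=I+PQ^t$. Then

$$A_1=A+(AP)Q^t,\qquad H^tAH=A_1+Q(P^tA_1)$$

can be evaluated with four rectangular products and $O(n^2)$ additions. Since $d_{U_n}(A)=d_{S_n}(H^tAH)$, part (i) follows from Lemma 3(ii) and Theorem 1.

Part (ii) follows from Lemma 4, inequality (7) and Lemma 3(ii). Both exponents equal 2 when $\gamma\le\alpha$, and both exceed 2 when $\gamma>\alpha$. □

Since $\alpha\ge1/2$, any $\sqrt n$ reflections can be absorbed at cost $n^{2+o(1)}$. For unrestricted transforms, we have the following result.

**Corollary 1** *Every orthogonal matrix $U$ satisfies $L(U)\le n^{\omega+o(1)}$, and almost every one satisfies $L(U)\ge cn^{5\omega/(\omega+3)}$. Hence $\max_UL(U)=n^{2+o(1)}$ if and only if $\omega=2$.*

**Proof:** For the upper bound, form $AU$ and take $n$ inner products. The lower bound follows from Lemma 4 and (8). Finally, $5\omega/(\omega+3)>2$ exactly when $\omega>2$. □

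In particular, an $O(n^\beta)$ construction for all orthogonal transforms, with some $\beta<15/7$, would imply $\omega<9/4$.

## 4 Sparse Sums and Other Preconditioners

The method of [7] first replaces $A$ by a vector $r(A)$ of sparse linear combinations of its entries. For schemes of this kind, we can prove lower bounds that do not involve $\omega$.

**Theorem 4** *Let $U$ be $k$-generic. Let $r(A)$ consist of $m$ linear combinations of the entries $a_{ij}$, $i\le j$, with $N_1$ nonzero coefficients in all.*

*(i) If $r(A)$ determines $s_U(A)$ for all positive definite $A$, then $N_1\ge cn^3k/m$.*

*(ii) If $d_U(A)=G\,r(A)$ for a matrix $G$ with $N_2$ nonzero entries, then $N_1+N_2\ge cn^{3/2}k$.*

**Proof:** In case (i), perturbing the identity shows that $\ker r\subseteq\ker d_U$. So $d_U=Gr$ for some $G$ in this case also, and $m\ge n$ because $d_U$ is onto.

Transposing and taking submatrices gives $K(V,W)=PQ$. Here $P$ is $h^2$-by-$m$ with at most $N_1$ nonzero entries, and $Q$ is an $m$-by-$k$ submatrix of $G^t$. No row of $P$ is zero, so $N_1\ge h^2$. Let $M$ be the larger of $hk$ and the number of nonzero entries of $Q$. We claim that

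$$N_1M\ge h^3k^2/20. \tag{10}$$

Put $g=\lceil4M/(hk)\rceil\le5M/(hk)$. If $g>h$, then $M>h^2k/5$, and (10) follows from $N_1\ge h^2$ and $k\le4h$.

Assume that $g\le h$. Divide the row indices $(i,j)$ into $h$ classes according to $j-i$ modulo $h$. Let $\Omega$ be the union of the $g$ classes in which $P$ has the fewest nonzero entries. Let $\hat P$ be the part of $P$ in these rows, and let $\mu$ be its number of nonzero entries. Then $\mu\le gN_1/h$.

Suppose that $\mu<hk/4$. Let $\mathbf F$ contain the entries of $P$ and $Q$. The subspaces

$$\mathcal X=\{X\mid\hat P_X=0\},\qquad\mathcal Y=\{Y\mid\hat P_Y=0\}$$

have codimension at most $\mu$. By (3) and (4), on $\mathcal X\times\mathcal Y$ the rows $\Omega$ of $K(X,Y)$ form the matrix

$$\hat P_{XY}Q+\hat PQ_{XY}. \tag{11}$$

Differentiation preserves zero entries. Hence the matrices (11) span a space of dimension at most $\mu+M<2M$.

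On the other hand, there are at least $hk-\mu$ positions at which the entries of $X\in\mathcal X$ can be prescribed freely, and likewise for $\mathcal Y$. Consider the $ghk$ triples $(i,j,l)$ with $(i,j)\in\Omega$. Each position $(i,l)$ occurs in exactly $g$ triples, and so does each position $(j,l)$. Thus both positions are free in at least

$$g(hk-2\mu)>ghk/2\ge2M$$

triples. The corresponding products $x_{il}y_{jl}$ are distinct monomials in free coordinates, so they are linearly independent on $\mathcal X\times\mathcal Y$. The matrices (11) therefore span more than $2M$ dimensions, a contradiction.

Consequently $\mu\ge hk/4$. This gives $N_1\ge h^2k/(4g)$, and (10) follows.

For (i), use $M\le mk$ in (10). For (ii), note that $hk\le4h^2\le4N_1$, so that $M\le4(N_1+N_2)$. □

If $B_1,\dots,B_n$ is a basis of $\mathbf B_U$, then the numbers $\operatorname{tr}(B_iA)$ determine $s_U(A)$. So for $k$-generic $U$, every basis has at least $cn^2k$ nonzero entries in all, against $O(n^2)$ for the basis used in [7]. For almost every orthogonal $U$, part (ii) gives $N_1+N_2\ge cn^{5/2}$. This exceeds the cost $n^{9/4+o(1)}$ of using matrix multiplication.

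One might try to avoid the bounds of §3 by choosing a different member of $\mathbf B_U$. We close this section with two classes of rules for which this does not help. Here $\kappa$ is the ratio of the largest to the smallest eigenvalue.

**Theorem 5** *Let $U$ be orthogonal, and let $\Phi(A)=U\operatorname{diag}(\phi(A))U^t$, where $\phi$ is computed by a program of cost $\ell$. Suppose that one of the following holds.*

*(a) The program has no sign tests and is defined at $A=I$. For all $A$ near $I$, we have $\lambda_{\min}(\Phi(A))\ge\lambda_{\min}(A)$, and $\Phi(A)=A$ if $A\in\mathbf B_U$.*

*(b) The map $\phi$ is linear, and there are constants $\kappa_0>1$ and $\kappa_1$, possibly depending on $U$, with the following property. Whenever $A$ and some $B\in\mathbf B_U$ are positive definite with $\kappa(B^{-1}A)\le\kappa_0$, the matrix $\Phi(A)$ is positive definite and $\kappa(\Phi(A)^{-1}A)\le\kappa_1$.*

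*Then $\ell\ge(L(U)-n)/3$.*

**Proof:** In case (a), write the differential of $\phi_j$ at $I$ as $E\mapsto\operatorname{tr}(P_jE)$, with $P_j$ symmetric. For positive semidefinite $E$ and small $x>0$, we have $\phi_j(I+xE)\ge1=\phi_j(I)$. Hence $P_j$ is positive semidefinite.

Exactness on $\mathbf B_U$ gives $\mathbf u_l^tP_j\mathbf u_l=\delta_{jl}$. So $P_j\mathbf u_l=0$ for $l\ne j$, and $P_j=\mathbf u_j\mathbf u_j^t$. The differential of $\phi$ is therefore $d_U$. By the chain rule, it can be evaluated with three operations for each step of the program. Thus $L(U)\le3\ell$.

In case (b), express all matrices in the basis $U$, and write $\phi_j(A)=\operatorname{tr}(P_jA)$ with $P_j$ symmetric. Positivity on positive diagonal matrices gives $(P_j)_{ll}\ge0$. Take $A$ diagonal, with $a_{jj}=x$ and the other diagonal entries equal to 1. For $i\ne j$, we have $\phi_j(A)/x\le\kappa_1\phi_i(A)$, and the right side stays bounded as $x\to0$. Thus $(P_j)_{ll}=0$ for $l\ne j$, and $(P_j)_{jj}>0$.

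Now let $l\ne j$ and $i\ne l$. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)/(1-\epsilon)=\kappa_0$. For $x>0$, the matrices

$$A=I+(x^2-1)\mathbf e_l\mathbf e_l^t\pm\epsilon x(\mathbf e_l\mathbf e_i^t+\mathbf e_i\mathbf e_l^t)$$

satisfy the hypothesis, with $B$ equal to their diagonal. Hence $(P_j)_{jj}\pm2\epsilon x(P_j)_{li}>0$ for all $x>0$, which forces $(P_j)_{li}=0$. Each $\phi_j$ is therefore a positive multiple of $[d_U]_j$, and $L(U)\le\ell+n$. □

The two inequalities and identities in (a) are basic properties of $s_U$; see [7, Theorem 2] for the eigenvalue bound. They are shared by nonlinear rules such as the analogue of Tyrtyshnikov's superoptimal preconditioner [19], for which $\phi_j(A)=\mathbf u_j^tA^2\mathbf u_j/\mathbf u_j^tA\mathbf u_j$.

## 5 Concluding Remarks

We have found the best leading constant for computing the eigenvalues of the optimal sine transform preconditioner. We have also shown that the largest number of arbitrary reflections compatible with essentially quadratic cost has exponent exactly $\alpha$.

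The proof of Theorem 2 uses only the submatrix $K(V,W)$. So (7) also bounds the cost of forming $M\Lambda M^t$ from a variable diagonal matrix $\Lambda$, where $M$ is a fixed $n$-by-$k$ matrix with algebraically independent entries and $k\le n/2$. Lemma 1 is then used without transposition. This task arises when the normal equations of a weighted least squares problem are assembled for changing weights.

Three questions remain. First, if $\alpha<1$, our bounds do not determine the exponent above the threshold. They place its excess over 2 between $(\omega(\gamma)-2)/2$ and $\omega(\gamma)-2$. Second, the lower bounds concern exact computation and the rules of Theorem 5. They do not cover randomized estimates of (1) or approximations of $s_U(A)$ in norm. Third, we do not know whether every orthogonal transform that can be applied in $O(n\log n)$ operations satisfies $L(U)=O(n^2)$.
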